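# Multi-level Trust with Arbitrary Noise Covariances: Tight Bounds on the Diversity Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner who trusts data miners unequally can give each of them its own noisy copy of the data. Li, Chen, Li and Zhang showed how to correlate Gaussian noise so that miners gain nothing by pooling their copies, provided all noise covariances are multiples of one matrix. Later extensions still order the copies totally by accuracy.

We allow arbitrary noise covariances and seek one scheme that protects every coalition nearly as well as a scheme designed for that coalition alone. The worst ratio between the two reconstruction errors is the *diversity gain*. For covariances of $M$ different shapes, we prove that the optimal worst-case gain is $\Theta(\log^2M)$, $\Theta(M^{1/2})$ and $\Theta(M^{2/3})$ for two, three and four attributes. It is sublinear in $M$ for every fixed number of attributes. If each covariance is within a factor $\kappa$ of a multiple of the data covariance, the optimal gain is $\Theta(\log^2\kappa)$ for two attributes, $\Theta(\sqrt\kappa)$ for three, and $\Theta(\kappa)$ for four or more. These last rates are attained on demand. Our schemes withstand arbitrary attacks, while the lower bounds use only linear ones.

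## 1 Introduction

In perturbation-based data mining with multi-level trust, miner $i$ receives $Y_i=X+Z_i$, where $X\in\mathbb R^N$ is a record with covariance $K_X$ and $Z_i$ is Gaussian noise. Miners who pool their copies mount a *diversity attack*. The main theorem of Li et al. [1, Theorem 4] defeats this attack when each $Z_i$ has covariance $\sigma_i^2K_X$. Under their *corner-wave* correlation, the best linear estimate from a set of copies is only as accurate as the estimate from its least perturbed member.

The hypothesis makes trust a single number. The following scenario, with the attributes age and income, needs more.

- A health agency may see age accurately but income only roughly. For a tax office the reverse holds.
- Each of many insurers may see its own weighted score of the two attributes, at its own accuracy.

The noise covariances now have different shapes, and a coalition need not have a most accurate member. Some leakage beyond that of the members is then unavoidable. The owner could minimize it for one known coalition, but must fix the noise without knowing who will collude. We study the price of protecting all coalitions at once.

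### 1.1 Contributions

- We extend the theorem of [1] to arbitrary covariances. For $M$ shapes, each at any number of magnitudes, we achieve diversity gain $O(\log^2M)$ when $N=2$ and $O(M^{1-1/(N-1)})$ when $N\ge3$ (Theorem 1).
- For $M$ copies whose inverse covariances depend polynomially on $d$ parameters, we achieve $O(M^{1-1/d}\log^2M)$, independently of $N$ (Theorem 2).
- We give on-demand schemes for all covariances of anisotropy at most $\kappa$ (Theorem 3). The case $\kappa=1$ has gain exactly $1$ and recovers the theorem of [1].
- We prove lower bounds for all schemes (Theorem 4). They show that the exponent $1-1/d$ is optimal for every $d$, and they complete Table 1.

**Table 1.** Optimal worst-case diversity gain. Constants depend only on $N$.

| Attributes | $M$ shapes | Anisotropy $\kappa$ |
|---|---|---|
| $N=2$ | $\Theta(\log^2M)$ | $\Theta(\log^2\kappa)$ |
| $N=3$ | $\Theta(M^{1/2})$ | $\Theta(\kappa^{1/2})$ |
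| $N=4$ | $\Theta(M^{2/3})$ | $\Theta(\kappa)$ |
| $N\ge5$ | $\Omega(M^{2/3})$ and $O(M^{1-1/(N-1)})$ | $\Theta(\kappa)$ |

We do not determine the exponent of $M$ for $N\ge5$. We do show that it is at least $1-O(1/\log N)$.

### 1.2 Related Work

Earlier work falls into two groups. The first treats totally ordered trust. Xiao et al. [2] handle uniform perturbation. Koufogiannis et al. [3] and Whitehouse et al. [4] study gradual release under differential privacy, where corner-wave noise appears as Brownian motion. The most general results we know are those of Andersson et al. [5] and Wang et al. [6]. They cover arbitrary attacks and additive noise families in which each level is a noisier version of the next. Security against nonlinear attacks is therefore known for ordered copies. Applied directly to unordered covariances, these constructions give gain $M$ or $\kappa$ (Section 4.2).

The second group treats unordered observations. Xiao et al. [7] extract the part common to two linear Gaussian mechanisms. Kolchinsky [8] computes the least informative channel that dominates one given set of Gaussian sources. Our benchmark for a single coalition is the squared-error analogue of that quantity. Exact couplings are known to fail in general: there is no Brownian motion indexed by positive semidefinite matrices [9], and partially ordered experiments need not be realizable by nested signals [10]. We know of no earlier rates for the loss incurred over all coalitions simultaneously.

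Several of our tools are borrowed. Summing noise along a tree is standard in differential privacy [11], and geometric decompositions were used for private range counting in [12]. Lemma 2 is a form of the comparison of linear normal experiments [13]. Our lower bounds adapt the Fourier method of Roth and Beck in discrepancy theory (see [14]), with vanishing moments in the role of the finite differences of [15]. The square-root rate for three attributes was suggested by Lafforgue's estimate for circle averages on the sphere [16].

### 1.3 Paper Layout

Section 2 collects tools, and Section 3 defines the diversity gain. Section 4 explains the construction for two attributes. Section 5 gives the general schemes, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Hilbert space norms, and $A\preceq B$ when $B-A$ is positive semidefinite. Implied constants depend only on $N$ unless stated otherwise. Asymptotic bounds assume $M,\kappa\ge2$.

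### 2.1 Gaussian Noise and Shifts

For a real Hilbert space $\mathcal H$, let $(W(f))_{f\in\mathcal H}$ be centered and jointly Gaussian with $E[W(f)W(f')]=\langle f,f'\rangle$. Independent sources of noise correspond to orthogonal summands of $\mathcal H$. The *shift* by $h\in\mathcal H$ adds $\langle f,h\rangle$ to each $W(f)$. Its *cost* is $|h|^2$.

For $s>0$ and $t\ne0$, define unit vectors of $L^2(0,\infty)$ by
$$\phi(s)=s^{-1}\mathbf 1_{[0,s^2]},\qquad \eta(t)=t\,\mathbf 1_{[0,t^{-2}]},$$
and put $\phi(0)=\eta(0)=0$. Then
$$\langle\phi(s),\eta(t)\rangle=st\quad\text{whenever } s|t|\le1. \tag{1}$$
The variables $\sigma W(\phi(1/\sigma))$ have covariances $\min(\sigma^2,\sigma'^2)$. They are the corner-wave noise of [1].

### 2.2 Linear Least Squares Error Estimation

Let $K_X$ be positive definite. For an observation $Y$, let $\hat X(Y)$ be the best affine estimate of $X$. Its *distortion* is $\mathcal D(Y)=\frac1NE|X-\hat X(Y)|^2$. If $Y=X+Z$ with centered independent noise of covariance $K\succeq0$, the distortion is
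$$D(K)=\frac1N\min_B\operatorname{Tr}\big[(I-B)K_X(I-B)^\top+BKB^\top\big]=\frac1N\operatorname{Tr}\big[K_X-K_X(K_X+K)^{-1}K_X\big].$$
The first expression shows that $D$ is monotone and that
$$D(K/C)\ge D(K)/C\qquad(C\ge1). \tag{2}$$

### 2.3 Partition Trees and Spanning Paths

An affine function *crosses* a convex set if it takes both positive and negative values there.

**Fact 1** (Chan [17], in the form of [18, Theorem 3.4]). Fix $d\ge2$. Let $P\subset\mathbb R^d$ consist of $n$ points in general position, with $n$ a power of $4$. Let $t_\ell$ run through $\sqrt n,2\sqrt n,4\sqrt n,\dots,n$. There is a forest of simplices, with $O(1)$ children per node, such that:

- level $\ell$ has $O(t_\ell)$ simplices, which partition $P$ into sets of at most $n/t_\ell$ points;
- each level refines the previous one;
- every affine function crosses $O(t_\ell^{1-1/d})$ simplices of level $\ell$.

**Fact 2** ([19], [20]; see [14, Section 5.4]). Fix $d\ge2$. Consider a set system on $M$ points in which, for all $k$, any $k$ sets divide the points into at most $Ak^d$ membership classes. The points can be ordered so that every set is a union of $O(M^{1-1/d})$ intervals. The constant depends only on $A$ and $d$.

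Sets defined by one polynomial inequality of degree at most $\Delta$ on $\mathbb R^d$ satisfy the hypothesis of Fact 2, with $A$ depending only on $d$ and $\Delta$ [21].

## 3 Problem Formulation

### 3.1 Problem Settings

A *family* is a finite list of positive definite $N\times N$ matrices $K_i$. A *scheme* is a joint law of noise vectors $Z_i\sim\mathcal N(0,K_i)$, independent of $X$. It need not be jointly Gaussian. Miner $i$ receives $Y_i=X+Z_i$, so its utility is the same under every scheme.

### 3.2 Threat Model

A *coalition* is a nonempty set $S$ of miners. It knows the scheme and observes the stacked vector $Y_S=HX+Z_S$, where $H=[I,\dots,I]^\top$. The family and the coalition do not depend on the realized data or noise. The distribution of $X$ is arbitrary.

### 3.3 Definitions

Two covariances have the same *shape* if they are proportional. The *anisotropy* of $K$ is the ratio of the largest to the smallest eigenvalue of $K_X^{-1}K$. The families of [1] are exactly those of anisotropy $1$.

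The benchmark for a coalition is
$$D^*(S)=\max\{D(K):\ 0\preceq K\preceq K_i\text{ for all }i\in S\}.$$

**Lemma 1.** $D^*(S)$ is the largest value of $\mathcal D(Y_S)$ over all schemes.

*Proof.* See Appendix A.

The *diversity gain* of a scheme is $\max_S D^*(S)/\mathcal D(Y_S)$. It is at least $1$.

### 3.4 Privacy Goal and Design Space

For a family with one shape, $D^*(S)=\min_{i\in S}\mathcal D(Y_i)$. Gain $1$ is then precisely the privacy goal of [1].

Our schemes meet a stronger goal than small gain. Call a scheme *$C$-robust* if the following holds for every coalition $S$ and every $K\succeq0$ with $K\preceq K_i$ for all $i\in S$:

> $Y_S$ can be simulated exactly from the single copy $X+\mathcal N(0,K/C)$, with no other access to $X$.

This limits every attack under every loss function. We establish it through the following criterion.

**Lemma 2.** Let $C\ge1$, and suppose that all noise coordinates have the form $W(f)$. Suppose that for every $x\in\mathbb R^N$, one shift of cost at most $C$ adds $x$ to all $Z_i$ with $x^\top K_i^{-1}x\le1$. Then the scheme is $C$-robust and has diversity gain at most $C$.

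*Proof.* See Appendix A.

All our upper bounds use Lemma 2, so they also bound the diversity gain.

## 4 Case Study

### 4.1 An Illustrative Case

Take $N=2$ and consider the insurers of Section 1. Each has a vector $v=r(1,b)$, where $r>0$ is arbitrary and $b$ is one of $n$ weights. It receives the score $\langle v,X\rangle+W(f_v)$, with $|f_v|\le1$.

A change $x$ in the data is hard for this insurer to detect when $|\langle v,x\rangle|\le1$. Following Lemma 2, we want one cheap shift $h_x$ that imitates the change for all such insurers:
$$\langle f_v,h_x\rangle=\langle v,x\rangle\quad\text{whenever }|\langle v,x\rangle|\le1. \tag{3}$$

### 4.2 Two False Starts

**One corner wave per shape.** Independent corner waves for the $M$ shapes give gain at most $M$, since their shift costs add. This loss can occur. If $K_X=I$ and there are $M$ distinct shapes very close to $\varepsilon I$, averaging the copies gives gain close to $(M+\varepsilon)/(1+\varepsilon)$.

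**One corner wave in total.** We could apply the corner wave to the largest multiple of $K_X$ below each $K_i$, and add the remaining noise independently. A large coalition averages the remainder away. With $K_X=I$, many covariances near $\operatorname{diag}(\varepsilon,\kappa\varepsilon)$ and small $\varepsilon$, the gain approaches $(1+\kappa)/2$.

### 4.3 Proposed Solution

Suppose $b$ lies in an interval $[b_1,b_2]$. Then $v=s_1p_1+s_2p_2$, with $p_j=(1,b_j)$ and $s_j\ge0$. Put $t_j=\langle p_j,x\rangle$.

If $t_1$ and $t_2$ have the same sign, there is no cancellation in $\langle v,x\rangle=s_1t_1+s_2t_2$. So $|\langle v,x\rangle|\le1$ forces $s_j|t_j|\le1$ for both $j$. By (1), the vectors
$$f_v=\phi(s_1)\oplus\phi(s_2),\qquad h_x=\eta(t_1)\oplus\eta(t_2)$$
satisfy (3). Thus two corner waves serve every weight in the interval, at every magnitude.

Now place the weights in a balanced binary tree of intervals, with two corner waves at each node. The function $b\mapsto\langle(1,b),x\rangle$ changes sign at most once. Hence the weights split into $O(\log n)$ nodes on which the argument applies. Each weight lies in $O(\log n)$ nodes, so after normalizing $f_v$ the shift costs $O(\log^2n)$.

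## 5 Solution to General Cases

### 5.1 Shaping the Noise

In higher dimensions, simplices replace intervals. Let $P\subset\mathbb R^{N-1}$ be a set of $n\ge2$ points in general position, and let $V=\{r(1,b):r>0,\ b\in P\}$.

**Lemma 3.** There are Hilbert space vectors $f_v$ $(v\in V)$ and $h_x$ $(x\in\mathbb R^N)$ that satisfy (3), with $|f_v|\le1$ and $|h_x|^2\le C_N(n)$. Here
$$C_2(n)=O(\log^2n),\qquad C_N(n)=O(n^{1-1/(N-1)})\quad(N\ge3).$$

*Proof.* See Appendix B.

Say that $V$ *covers* a covariance $K$ if there are $w_1,\dots,w_N\in V$ with
$$K^{-1}\preceq J\preceq3K^{-1},\qquad J=\sum_{k=1}^Nw_kw_k^\top. \tag{4}$$

**Algorithm 1.** Fix independent Gaussian processes $W_1,\dots,W_N$ on the Hilbert space of Lemma 3. For each requested covariance $K$ covered by $V$:

1. Choose $w_1,\dots,w_N$ as in (4).
2. Compute $U=J^{-1}\sum_kw_kW_k(f_{w_k})$.
3. Draw fresh noise $U'\sim\mathcal N(0,K-\operatorname{Cov}U)$.
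4. Output $X+U+U'$.

**Lemma 4.** Algorithm 1 is well defined and is $3NC_N(n)$-robust.

*Proof.* See Appendix C.

### 5.2 Batch Generation

Suppose first that the shapes are known in advance.

**Theorem 1.** Every family with at most $M$ shapes has a $C$-robust scheme, where $C=O(\log^2M)$ if $N=2$ and $C=O(M^{1-1/(N-1)})$ if $N\ge3$.

*Proof.* See Appendix C.

*Remark.* The bound does not depend on the number of copies, their magnitudes or their anisotropy.

When there are many attributes, trust may still be described by a few numbers. Say that a family has *$d$ parameters and degree $\Delta$* if every $K_i^{-1}$ is a value of one of at most $\Delta$ fixed polynomial maps, each of degree at most $\Delta$, from $\mathbb R^d$ to the symmetric matrices. No monotonicity is required.

**Theorem 2.** Every family of $M$ copies with $d\ge1$ parameters and degree $\Delta$ has an $O(M^{1-1/d}\log^2M)$-robust scheme. The constant depends only on $d$ and $\Delta$, and not on $N$.

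*Proof.* See Appendix D.

### 5.3 On Demand Generation

Now suppose that requests arrive one at a time, and that only a bound on their anisotropy is known.

**Theorem 3.** Given $K_X$ and $\kappa\ge1$, any sequence of requests of anisotropy at most $\kappa$ can be served on demand by a $\kappa$-robust scheme. For $\kappa\ge2$, there is also an on-demand scheme that is $O(\log^2\kappa)$-robust if $N=2$ and $O(\sqrt\kappa)$-robust if $N=3$.

*Proof.* See Appendix E.

*Remark.* The $\kappa$-robust scheme is the elementary second scheme of Section 4.2. Theorem 4 shows that its worst-case order cannot be improved once $N\ge4$.

### 5.4 Time and Space Complexity

The processes $W_k$ need not be generated in advance. Each copy evaluates $O(\log n)$ Brownian motions, each at one time. A new value of a Brownian motion is sampled conditionally on its nearest stored neighbors, as in [5]. Algorithm 1 therefore draws and stores $O(\log n)$ numbers per copy and record. This is $O(\log M)$ in Theorem 1 and $O(\log\kappa)$ in Theorem 3.

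## 6 Lower Bounds

Our attacks combine the scores of miners who individually can barely detect a change $x$ in the data. The weights are chosen so that the signals add up. For a random $x$, the noise largely cancels however it was correlated.

**Lemma 5.** Let $v_1,\dots,v_m\in\mathbb R^N$ have norm at most $1$, let $T\ge1$ be an integer, and let $\alpha,\beta>0$. Suppose a random pair $(x,c)\in\mathbb R^N\times\mathbb R^m$ satisfies:

1. $|x|\le T$, and $c_i=0$ whenever $|\langle v_i,x\rangle|>1$;
2. $E\sum_ic_i\langle v_i,x\rangle\ge\alpha$;
3. $E\langle c,z\rangle^2\le\beta|z|^2/m$ for every $z\in\mathbb R^m$.

Then, for $K_X=T^2I$, there is a family of at most $m+3N^2T$ copies, of anisotropy at most $3T^2$, on which every scheme has diversity gain at least $\alpha^2/(150N\beta)$.

*Proof.* See Appendix F.

**Theorem 4.** In each case below there is a family, with $K_X$ a multiple of $I$, on which every scheme has at least the stated diversity gain.

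- **(a)** For $N\ge2$: gain $\Omega(\log^2M)$ with at most $M$ copies.
- **(b)** For $d\ge2$ and $N\ge N_d:=\binom{d+\lfloor d/2\rfloor}{d}$: gain $\Omega(M^{1-1/d})$ with at most $M$ copies. The family has $d$ parameters and degree bounded independently of $M$.
- **(c)** With anisotropy at most $\kappa$: gain $\Omega(\log^2\kappa)$ for $N\ge2$, $\Omega(\sqrt\kappa)$ for $N\ge3$, and $\Omega(\kappa)$ for $N\ge4$.

*Proof.* See Appendix G.

Since $N_2=3$ and $N_3=4$, Theorems 1, 3 and 4 give Table 1. Part (b) shows that the exponent in Theorem 2 is optimal. Since $N_d\le2^{3d/2}$, it also gives the exponent $1-O(1/\log N)$ for large $N$.

*Remark.* Part (c) remains true for the ratio $\min_{i\in S}\mathcal D(Y_i)/\mathcal D(Y_S)$ that the goal of [1] sets to $1$. This holds even if we consider only coalitions in which one member has a smaller covariance than all the others (Appendix G.3).

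## 7 Conclusion and Future Work

Corner-wave noise removes the diversity gain when all covariances have one shape. Placing corner waves on a partition tree extends the construction to arbitrary shapes. We have determined the optimal worst-case gain, up to constants, in terms of anisotropy for every $N$, and in terms of the number of shapes for $N\le4$.

The exponent of $M$ for $N\ge5$ remains open. So do the dependence of the constants on $N$ and the need for the logarithmic factors in Theorem 2.

## Appendix A: Proofs of Lemmas 1 and 2

Both proofs use the following observation. Suppose $Y_S=H(X+U)+U'$, where $X,U,U'$ are independent and $U,U'$ are centered. Deleting $U'$ from an affine estimate cannot increase its error. Hence
$$\mathcal D(Y_S)\ge D(\operatorname{Cov}U). \tag{5}$$

**Lemma 1.** Let $K$ attain $D^*(S)$. For $i\in S$ take $Z_i=U+U_i$, with independent $U\sim\mathcal N(0,K)$ and $U_i\sim\mathcal N(0,K_i-K)$. By (5), $\mathcal D(Y_S)\ge D^*(S)$.

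Conversely, take any scheme. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the coordinates of the differences $Z_i-Z_j=Y_i-Y_j$, for $i,j\in S$. Apply it coordinatewise. The vector $U=Z_i-\Pi Z_i$ does not depend on $i\in S$, so $\operatorname{Cov}U\preceq K_i$ for all $i\in S$. Also $X+U=Y_i-\Pi Z_i$ is a linear function of $Y_S$. Thus $\mathcal D(Y_S)\le D(\operatorname{Cov}U)\le D^*(S)$. ∎

**Lemma 2.** Fix $S$ and $K$ with $0\preceq K\preceq K_i$ for all $i\in S$. Let $\Sigma=\operatorname{Cov}Z_S$. We claim that $HKH^\top\preceq C\Sigma$.

Given a vector $c$, put $w=H^\top c$ and $\tau=w^\top Kw$. We must show $\tau\le Cc^\top\Sigma c$, and may assume $\tau>0$. Let $x=Kw/\sqrt\tau$. By Cauchy–Schwarz, $xx^\top\preceq K\preceq K_i$, so $x^\top K_i^{-1}x\le1$ for all $i\in S$.

Write $c^\top Z_S=W(f)$, and let $h$ be the shift for $x$. It adds $c^\top Hx=\sqrt\tau$ to $W(f)$. Therefore
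$$\tau=\langle f,h\rangle^2\le C|f|^2=Cc^\top\Sigma c,$$
which proves the claim.

So $Z_S$ has the law of $HU+U'$, with independent $U\sim\mathcal N(0,K/C)$ and $U'\sim\mathcal N(0,\Sigma-HKH^\top/C)$. Given $X+U$, the simulator outputs $H(X+U)+U'$. By (5) and (2), $\mathcal D(Y_S)\ge D(K)/C$. Maximizing over $K$ bounds the gain by $C$. ∎

## Appendix B: Proof of Lemma 3

Put $d=N-1$. Add points to $P$ so that $n$ is a power of $4$.

**The forest.** For $d=1$, take the balanced binary tree on the sorted points. The cell of a node is the convex hull of its points.

For $d\ge2$, use Fact 1. Discard nodes without points, intersect the simplices with a box containing $P$, and take closures. Replace each cell of the last level by its single point.

In both cases each cell is a polytope with at most $\nu=O(1)$ vertices. Each point of $P$ belongs to one node per level, and cells of the last level are never crossed.

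Given $x$, consider the affine function $b\mapsto\langle(1,b),x\rangle$. Let $F(x)$ be the set of uncrossed nodes all of whose proper ancestors are crossed. Every point of $P$ belongs to exactly one node of $F(x)$.

Let $n_\ell\ge1$ bound, for all $x$, the number of nodes of $F(x)$ at level $\ell$, and put $\Lambda=\sum_\ell\sqrt{n_\ell}$.

- For $d=1$, at most one cell per level is crossed. We may take $n_\ell=2$, so $\Lambda=O(\log n)$.
- For $d\ge2$, we have $n_1=O(\sqrt n)=O(n^{1-1/d})$ and $n_{\ell+1}=O(t_\ell^{1-1/d})$. Summing a geometric series gives $\Lambda^2=O(n^{1-1/d})$.

**The vectors.** For a node $u$ at level $\ell(u)$, let $p_{u,j}=(1,b_{u,j})$, where $b_{u,j}$ runs over the vertices of its cell. If $v=r(1,b)$ and $b$ belongs to $u$, fix a representation
$$v=\sum_js_{u,j}(v)\,p_{u,j},\qquad s_{u,j}(v)\ge0.$$
Take one summand $L^2(0,\infty)$ for each pair $(u,j)$, and define
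$$(f_v)_{u,j}=\frac{n_{\ell(u)}^{1/4}}{\sqrt{\nu\Lambda}}\;\phi(s_{u,j}(v))\quad\text{if $b$ belongs to $u$},$$
$$(h_x)_{u,j}=\frac{\sqrt{\nu\Lambda}}{n_{\ell(u)}^{1/4}}\;\eta(\langle p_{u,j},x\rangle)\quad\text{if }u\in F(x).$$
All other components are zero. Then
$$|f_v|^2\le\frac1{\nu\Lambda}\sum_\ell\nu\sqrt{n_\ell}=1,\qquad |h_x|^2\le\nu\Lambda\sum_\ell\frac{\nu n_\ell}{\sqrt{n_\ell}}=\nu^2\Lambda^2=:C_N(n).$$

**Verification of (3).** Only the node $u\in F(x)$ to which $b$ belongs contributes to $\langle f_v,h_x\rangle$. This node is uncrossed, so the numbers $t_j=\langle p_{u,j},x\rangle$ are all nonnegative or all nonpositive. If $|\langle v,x\rangle|\le1$, then $\sum_js_{u,j}(v)|t_j|\le1$. So (1) applies to every term, and
$$\langle f_v,h_x\rangle=\sum_js_{u,j}(v)t_j=\langle v,x\rangle.\qquad∎$$

## Appendix C: Proofs of Lemma 4 and Theorem 1

**Lemma 4.** By independence of the $W_k$ and by (4),
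$$\operatorname{Cov}U=J^{-1}\Big(\sum_k|f_{w_k}|^2w_kw_k^\top\Big)J^{-1}\preceq J^{-1}\preceq K.$$
So Step 3 is possible, and $U+U'\sim\mathcal N(0,K)$.

Given $x$, shift each $W_k$ by $\sqrt3\,h_{x/\sqrt3}$. The total cost is at most $3NC_N(n)$. If a request satisfies $x^\top K^{-1}x\le1$, then (4) gives $|\langle w_k,x/\sqrt3\rangle|\le1$ for all $k$. By (3), the shift adds $J^{-1}\sum_kw_k\langle w_k,x\rangle=x$ to its noise. Lemma 2 applies. ∎

**Theorem 1.** For one representative $K$ of each shape, choose $w_1,\dots,w_N$ with $\sum_kw_kw_k^\top=2K^{-1}$. Both inequalities in (4) are strict, so they survive small perturbations. They are also unaffected by changes of sign.

We may therefore assume that all these vectors have the form $r(1,b)$ with $r>0$, and that the at most $NM$ points $b$ are in general position. The resulting set $V$ is closed under positive scaling, so it covers every multiple of every representative. Apply Lemma 4 with $n\le NM$. ∎

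## Appendix D: Proof of Theorem 2

Treat the polynomial maps with independent noise. Shift costs add, so this loses a factor of at most $\Delta$. We may thus assume $K_i^{-1}=J(\theta_i)$ for a single map $J$. These matrices span a space of dimension at most $m=\binom{d+\Delta}{d}$.

**Ordering the copies.** Each set $S_x=\{i:x^\top J(\theta_i)x\le1\}$ is defined by a polynomial inequality of degree at most $\Delta$ in $\theta_i$. Order the copies so that every $S_x$ is a union of at most $R=O(M^{1-1/d})$ intervals. For $d\ge2$, use Fact 2. For $d=1$, sort by $\theta_i$.

Build the tree of dyadic intervals on this order. It has $\lambda=1+\lceil\log_2M\rceil$ levels. Each copy lies in exactly $\lambda$ nodes, and each $S_x$ is a disjoint union of at most $2\lambda R$ nodes.

**One matrix per node.** For a nonempty node $u$, choose from $\{K_i^{-1}:i\in u\}$ a basis of its span that has maximum volume. This is a barycentric spanner [22]: by Cramer's rule, each $K_i^{-1}$ with $i\in u$ is a combination of the basis with coefficients in $[-1,1]$. Let $J_u$ be the sum of the basis matrices. They are positive definite, so
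$$K_i^{-1}\preceq J_u\quad(i\in u),\qquad x^\top J_ux\le m\quad\text{if }u\subseteq S_x.$$

**The scheme.** Draw independent standard Gaussian vectors $\xi_u\in\mathbb R^N$, and put
$$Z_i=\lambda^{-1/2}\sum_{u\ni i}J_u^{-1/2}\xi_u+U_i.$$
The first term has covariance $\lambda^{-1}\sum_{u\ni i}J_u^{-1}\preceq K_i$. The independent Gaussian vector $U_i$ supplies the remainder.

Given $x$, shift $\xi_u$ by $\sqrt\lambda\,J_u^{1/2}x$ at each node of the decomposition of $S_x$. This adds $x$ to every $Z_i$ with $i\in S_x$. Each node costs at most $\lambda m$, so the total is at most $2m\lambda^2R$. Lemma 2 applies. ∎

## Appendix E: Proof of Theorem 3

The hypothesis of Lemma 2 is invariant under invertible linear changes of coordinates. So assume $K_X=I$.

**Any $N$.** For a request $K$ with smallest eigenvalue $\sigma^2$, use the noise
$$\big(\sigma W_k(\phi(1/\sigma))\big)_{k=1}^N+U',$$
where $U'\sim\mathcal N(0,K-\sigma^2I)$ is fresh.

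Given $x\ne0$, put $t=|x|/\sqrt\kappa$ and shift $W_k$ by $(x_k/t)\eta(t)$. The total cost is $\kappa$. If $x^\top K^{-1}x\le1$, then $|x|^2\le\kappa\sigma^2$, so $t/\sigma\le1$. By (1), the shift adds $x$ to the noise. Lemma 2 applies.

**The cases $N=2,3$.** Let $\delta=1/(4\sqrt{N\kappa})$. Perturb a $\delta/2$-net of the unit sphere slightly. This gives a set $P$ of $n=O(\kappa^{(N-1)/2})$ points in general position such that every unit vector is within $\delta$ of a unit vector in $V\cup(-V)$.

We show that $V$ covers every request. Write $K^{-1}=\sum_k\lambda_ku_ku_k^\top$ with orthonormal $u_k$. Choose unit vectors $\tilde u_k\in V\cup(-V)$ within $\delta$ of $u_k$, and put $\tilde J=\sum_k\lambda_k\tilde u_k\tilde u_k^\top$. By the triangle inequality, for every $x$,
$$\Big|\sqrt{x^\top\tilde Jx}-\sqrt{x^\top K^{-1}x}\Big|\le\delta\sqrt{N\lambda_{\max}}\,|x|\le\tfrac14\sqrt{\lambda_{\min}}\,|x|\le\tfrac14\sqrt{x^\top K^{-1}x}.$$
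Hence $K^{-1}\preceq\frac{16}9\tilde J\preceq\frac{25}9K^{-1}$. So (4) holds with $w_k=\pm\frac43\sqrt{\lambda_k}\,\tilde u_k\in V$.

The set $V$ depends only on $N$ and $\kappa$, so Algorithm 1 runs on demand. Lemma 4 gives $O(\log^2\kappa)$ for $N=2$ and $O(n^{1/2})=O(\sqrt\kappa)$ for $N=3$. ∎

## Appendix F: Proof of Lemma 5

**The family.** Add to $v_1,\dots,v_m$ the auxiliary vectors $e_p-(j/T)e_q$, for coordinates $p\ne q$ and integers $|j|\le T$. There are at most $3N^2T$ of them. For each vector $v$ in the combined list, request
$$K_v=(vv^\top+T^{-2}I)^{-1}.$$
The eigenvalues of $K_v$ lie in $[1/3,T^2]$, so its anisotropy is at most $3T^2$.

Fix any scheme. The variables $g_v=\langle v,Z_v\rangle$ satisfy $Eg_v^2=v^\top K_vv\le1$. Put $G=\alpha^2/(2\beta)$. We must prove that the gain is at least $G/(75N)$. Since the gain is at least $1$, we may assume $G\ge N$.

**Choosing the attack.** For each outcome $(x,c)$, put
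$$a=\sum_ic_iv_i,\qquad Q=E_Z\Big(\sum_ic_ig_{v_i}\Big)^2+|a|^2.$$
Apply hypothesis 3 to $z=(g_{v_i})_i$, and to each of the $N$ coordinate sequences of $(v_i)_i$. This gives $EQ\le2\beta$. Hypothesis 2 gives $E\langle a,x\rangle^2\ge\alpha^2$.

So some outcome has $\langle a,x\rangle\ne0$ and $\langle a,x\rangle^2\ge GQ$. Fix it, and rescale $c$ so that
$$\langle a,x\rangle=1,\qquad Q\le1/G.$$
In particular, $|a|\le N^{-1/2}$ and $|x|\ge1/|a|\ge\sqrt N$.

**The benchmark.** Let $S=\{v:|\langle v,x\rangle|\le1\}$. For $v\in S$ we have $x^\top K_v^{-1}x\le2$, that is, $xx^\top/2\preceq K_v$. Since $K_X=T^2I$ and $|x|\le T$,
$$D^*(S)\ge D(xx^\top/2)=\frac1N\cdot\frac{T^2|x|^2/2}{T^2+|x|^2/2}\ge\frac{|x|^2}{3N}. \tag{6}$$

**A linear inequality.** Let $q$ maximize $|x_q|$. For $p\ne q$, let $u_p=e_p-(j/T)e_q$, where $j$ is an integer nearest to $Tx_p/x_q$. Then $|\langle u_p,x\rangle|\le|x_q|/(2T)\le1/2$, so $u_p\in S$.

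Take any $y\in\mathbb R^N$, and put $R=(\sum_{p\ne q}\langle u_p,y\rangle^2)^{1/2}$. Write $y=tx+w$ with $w_q=0$. From $w_p=\langle u_p,y\rangle-t\langle u_p,x\rangle$ we get
$$|w|\le R+|t|\sqrt N/2.$$
From $t=\langle a,y\rangle-\langle a,w\rangle$ and $|a|\sqrt N\le1$ we then get
$$|t|\le2|\langle a,y\rangle|+2|a|R.$$
Using $|x|\ge\sqrt N$ and $|a||x|\ge1$,
$$|y|\le\tfrac32|t||x|+R\le|x|\big(3|\langle a,y\rangle|+4|a|R\big).$$
By Cauchy–Schwarz,
$$|y|^2\le25|x|^2\Big(\langle a,y\rangle^2+|a|^2\sum_{p\ne q}\langle u_p,y\rangle^2\Big). \tag{7}$$
In particular, $a$ and the $u_p$ form a basis of $\mathbb R^N$.

**The estimate.** Define $\tilde X$ by
$$\langle a,\tilde X\rangle=\sum_ic_i\langle v_i,Y_{v_i}\rangle,\qquad\langle u_p,\tilde X\rangle=\langle u_p,Y_{u_p}\rangle\quad(p\ne q).$$
By hypothesis 1, $\tilde X$ is a linear function of $Y_S$. Its error $y=\tilde X-X$ satisfies $\langle a,y\rangle=\sum_ic_ig_{v_i}$ and $\langle u_p,y\rangle=g_{u_p}$.

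By (7), $E|y|^2\le25N|x|^2Q$. Hence $\mathcal D(Y_S)\le25|x|^2/G$. Together with (6), this shows that the gain is at least $G/(75N)$. ∎

## Appendix G: Proof of Theorem 4

We give two inputs to Lemma 5. Padding vectors with zeros extends each to larger $N$. For given $M$ or $\kappa$, we take the largest admissible instance. Bounded values of $M$ and $\kappa$ need no argument, because the gain is at least $1$.

### G.1 Two Attributes

Let $n\ge1$ and $L=4^n$. Use the $m=3nL$ vectors
$$v_{j,b}=\frac{2^{-j}}{4L}(1,b),\qquad0\le j<n,\quad b\in\{1,\dots,3L\}.$$
They have norm at most $1$. Choose $i\in\{0,\dots,n-1\}$ and $a\in\{L+1,\dots,2L\}$ independently and uniformly. Put
$$x=4L\,2^{-i}(-a,1),\qquad c_{j,b}=\psi_{i+j}(b-a),$$
where $\psi_k(u)=2^{-k}\operatorname{sgn}(u)\mathbf 1_{\{|u|\le2^k\}}$ for $u\in\mathbb Z$. Then $\langle v_{j,b},x\rangle=(b-a)/2^{i+j}$, and hypothesis 1 holds with $T=12L^2$.

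**Signal.** For $k=i+j$ we have $2^k<L$, so the window $|b-a|\le2^k$ lies inside $\{1,\dots,3L\}$. Each $j$ contributes
$$\sum_u\psi_k(u)\,u/2^k=4^{-k}\,2^k(2^k+1)\ge1.$$
So hypothesis 2 holds with $\alpha=n$.

**Noise.** For $0<|\xi|\le\pi$, the Fourier series of $\psi_k$ satisfies
$$|\hat\psi_k(\xi)|=2^{1-k}\Big|\sum_{u=1}^{2^k}\sin u\xi\Big|\le\min\Big(2^{k+1}|\xi|,\ \frac{2\pi}{2^k|\xi|}\Big).$$
Hence $\sum_{k\ge0}|\hat\psi_k(\xi)|\le A$ for an absolute constant $A$. The matrix $(\hat\psi_{i+j}(\xi))_{i,j}$ has absolute row and column sums at most $A$, so its operator norm is at most $A$.

Given $z=(z_{j,b})$, extend each $z_j$ by zero to $\mathbb Z$. As a function of $a\in\mathbb Z$, the sum $\langle c,z\rangle$ has Fourier series $\sum_j\overline{\hat\psi_{i+j}(\xi)}\,\hat z_j(\xi)$. Parseval's identity gives $\sum_{i,a}\langle c,z\rangle^2\le A^2|z|^2$. Dividing by $nL$ shows that hypothesis 3 holds with $\beta=3A^2$.

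Lemma 5 gives gain $\Omega(n^2)$, with $2^{O(n)}$ copies and anisotropy $2^{O(n)}$. This proves (a) and the first bound of (c).

### G.2 More Attributes

Let $d\ge2$, $k=\lfloor d/2\rfloor$, and let $L\ge1$ be an integer. For $b\in\{1,\dots,L\}^d$, let $v_b$ list the $N_d$ monomials of degree at most $k$ in $b/L$, divided by $\sqrt{N_d}$. Thus $m=L^d$ and $|v_b|\le1$.

Choose $\theta$ uniformly on the unit sphere of $\mathbb R^d$. Independently, choose $s$ uniformly in $[-R,R]$, where $R=\sqrt d\,L+1$. Expanding the polynomial gives a vector $x$ with
$$\langle v_b,x\rangle=(\langle\theta,b\rangle-s)^k,\qquad|x|\le T,$$
for an integer $T=O(L^k)$.

Let $\psi$ be the Legendre polynomial of degree $k$ on $[-1,1]$, extended by zero. Then $\int\psi(t)t^j\,dt=0$ for $0\le j<k$, and $\mu=\int\psi(t)t^k\,dt>0$. Put $c_b=\psi(\langle\theta,b\rangle-s)$. Hypothesis 1 holds.

**Signal.** Integrating over $s$ gives hypothesis 2 with $\alpha=L^d\mu/(2R)=\Omega(L^{d-1})$.

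**Noise.** Write $\hat z(\xi)=\sum_bz_be^{-\mathrm i\langle\xi,b\rangle}$. Extend the integral over $s$ to $\mathbb R$, apply Plancherel's theorem, and pass from polar to Cartesian coordinates:
$$E\langle c,z\rangle^2\le\frac1{4\pi R}E_\theta\int_{\mathbb R}|\hat\psi(\rho)|^2|\hat z(\rho\theta)|^2\,d\rho=O\Big(\frac1L\Big)\int_{\mathbb R^d}\frac{|\hat\psi(|\xi|)|^2}{|\xi|^{d-1}}\,|\hat z(\xi)|^2\,d\xi.$$
The vanishing moments give $|\hat\psi(\rho)|=O(|\rho|^k)$. Bounded variation gives $|\hat\psi(\rho)|=O(1/|\rho|)$. Since $2k\ge d-1$,
$$\frac{|\hat\psi(|\xi|)|^2}{|\xi|^{d-1}}=O\big((1+|\xi|)^{-d-1}\big).$$
Tile $\mathbb R^d$ by cubes of side $2\pi$. On each cube, $|\hat z|^2$ integrates to $(2\pi)^d|z|^2$. The suprema of $(1+|\xi|)^{-d-1}$ over the cubes are summable. Therefore $E\langle c,z\rangle^2=O(|z|^2/L)$, and hypothesis 3 holds with $\beta=O(L^{d-1})$.

Lemma 5 gives gain $\Omega(L^{d-1})$, with $O(L^d)$ copies and anisotropy $O(L^{2k})$.

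The inverse covariances are values of the map $b\mapsto v_bv_b^\top+T^{-2}I$, which has degree $2k$, and of at most $N^2$ quadratic maps for the auxiliary vectors. This proves (b).

For $d=2$ and $d=3$ we have $k=1$, so the anisotropy is $O(L^2)$. The gains $\Omega(L)$ and $\Omega(L^2)$ give the remaining bounds of (c). ∎

### G.3 Coalitions with a Most Accurate Member

Start from a family given by Lemma 5. For each coalition $S$, let $K_S^*$ attain $D^*(S)$, and add a copy with covariance $K_S=\frac12K_S^*+\frac16I$.

For $v\in S$ we have $K_v\succeq K_S^*$ and $K_v\succeq I/3$, so $K_S\preceq K_v$. The eigenvalues of $K_S$ therefore lie in $[1/6,T^2]$, and its anisotropy is at most $6T^2$.

In the coalition formed by $S$ and this copy, the new member is the most accurate. By (2), its distortion is at least $D^*(S)/2$. The joint distortion is at most $\mathcal D(Y_S)$. The ratio of the two is thus at least $\frac12D^*(S)/\mathcal D(Y_S)$, which proves the remark after Theorem 4. ∎
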